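# RECIPROCITY AND PARTIAL LIPSCHITZ CONTINUITY OF SOLUTIONS OF SUFFICIENT LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear complementarity problem with a sufficient matrix (e.g. a positive semidefinite matrix), we determine which linear functions of the solution are Lipschitz continuous along which subspaces of right-hand side perturbations, uniformly over all solvable right-hand sides. We also find the least Lipschitz constant. A reciprocity law follows: the $i$th component of the solution is Lipschitz continuous in the $j$th component of the right-hand side if and only if the $j$th is Lipschitz continuous in the $i$th. For rational data, the criterion for Lipschitz continuity of solution sets can be tested in polynomial time for convex quadratic programs and for skew-symmetric matrices, but it is co-NP-complete for general positive semidefinite matrices.

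**Key words.** linear complementarity problems, sufficient matrices, linear programming, quadratic programming, Lipschitz continuity, reciprocity

**AMS (MOS) subject classifications.** 90C33, 90C31, 15A39

## 1. Introduction

This work determines which parts of the solution of a linear complementarity problem depend Lipschitz continuously on which parts of its right-hand side. The problem $(M,q)$ is to find $x\in R^n$ with

$$w:=Mx+q\ge0,\qquad x\ge0,\qquad xw=0. \tag{1.1}$$

We write $S(q)$ for its solution set. Mangasarian and Shiau proved that solutions of a linear program are Lipschitz continuous in the right-hand side of the constraints [14, Thm. 2.4]. They showed by examples that this fails for the objective function, and for (1.1) with a positive semidefinite matrix [14, Remark 2.7, Example 3.4]. But a linear program is itself a positive semidefinite problem (1.1). Their theorem thus says that one block of $x$ is Lipschitz continuous in the opposite block of $q$, although $x$ as a whole jumps. We ask what remains of this when $M$ has no such blocks.

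Let $F\in R^{k\times n}$ specify what is observed and $G\in R^{n\times l}$ what is perturbed. We call $(F,G)$ a *Lipschitz pair* for $M$ if there is a constant $K$ with the following property. Whenever $q^1$ and $q^2=q^1+Gr$ are solvable, for each $x^1\in S(q^1)$ there is an $x^2\in S(q^2)$ such that

$$\|F(x^1-x^2)\|_\alpha\le K\|r\|_\beta. \tag{1.2}$$

The norms are arbitrary, and $K$ may not depend on $q^1$. We call $(F,G)$ a *weak Lipschitz pair* if (1.2) is required only for some $x^1\in S(q^1)$ and some $x^2\in S(q^2)$. These are the two kinds of continuity in [14, Thms. 2.4 and 3.5].

Earlier results concern particular pairs. The pair $F=G=I$ was studied by Gowda [10], and its constant for $P$-matrices by Chen and Xiang [3]. Li [13] found sharp constants for linear programs. Klatte and Thiere [12] treated the constraint right-hand sides of convex quadratic programs. Robinson [16] identified the positive semidefinite-plus matrices as the monotone maps for which that result extends to all polyhedral variational inequalities. It is also known that $FS(q)$ is Lipschitz continuous on convex sets where it is single valued (see [2]). Han and Pang [11] study continuous selections of solutions. We know of no earlier characterization of the Lipschitz pairs of a given matrix.

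Our principal results are as follows. For sufficient $M$, Theorem 2.3 characterizes Lipschitz pairs by the null vectors of the principal submatrices of corank one, and gives the least $K$. Theorem 2.4 does the same for weak pairs. Theorem 2.5 is the reciprocity law, and Example 2.6 shows that it fails for $P_0$-matrices. In §3, Theorem 3.2 lists all Lipschitz pairs of a convex quadratic program. Corollaries 3.3 and 3.4 are two converses of the Mangasarian–Shiau theorem. Theorem 3.5 gives a polynomial test for Lipschitz pairs of skew-symmetric matrices, and Theorem 3.7 shows that the general positive semidefinite case is co-NP-complete.

We close with notation and the known facts to be used. Scalar products are written $xy$, and transposes of vectors are omitted. For an index set $J$ with complement $\bar J$, the symbols $A_J$, $A_{\cdot J}$ and $A_{JJ}$ denote rows, columns and the principal submatrix. Matrix norms are subordinate to the norms in (1.2). The phrase "$x_H$ is Lipschitz in $q_L$" refers to the pair $(I_H,I_{\cdot L})$. Positive semidefinite matrices need not be symmetric.

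The matrix $M$ is *sufficient* if $z_i(Mz)_i\le0$ for all $i$ implies $z_i(Mz)_i=0$ for all $i$, and the same holds for $M^T$. Such a matrix has nonnegative principal minors, each $S(q)$ is convex, and $(M,q)$ is solvable whenever the inequalities in (1.1) are feasible [6]. In particular the solvable $q$ form a convex cone. By Väliaho's theorem [18] there is a $\kappa\ge0$ with

$$zMz+4\kappa\sum_i\big(z_i(Mz)_i\big)_+\ge0\qquad\text{for all }z. \tag{1.3}$$

Positive semidefinite matrices are sufficient, with $\kappa=0$. Finally, if $q^0$ is solvable, then for $q$ near $q^0$ every point of $S(q)$ is within $O(\|q-q^0\|)$ of $S(q^0)$ [15].

## 2. Sufficient linear complementarity problems

Except in Example 2.6, the matrix $M$ is sufficient throughout this section. In the equation $q=w-Mx$, the *column* of $w_i$ is $I_{\cdot i}$ and the column of $x_i$ is $-M_{\cdot i}$. Given $J$, put

$$(y_i,y_i'):=(x_i,w_i)\ \text{ for } i\in J,\qquad (y_i,y_i'):=(w_i,x_i)\ \text{ for } i\notin J .$$

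The columns of $y$ have rank $|\bar J|+\operatorname{rank}M_{JJ}$. If $M_{JJ}$ is nonsingular, a solution with $y>0$ is isolated, and hence unique by convexity. Near such a right-hand side the unique solution is

$$x_J=-M_{JJ}^{-1}q_J,\qquad x_{\bar J}=0. \tag{2.1}$$

Our Lipschitz constant will be

$$\rho(M;F,G):=\max\big\{\|F_{\cdot J}M_{JJ}^{-1}G_J\|\ \big|\ M_{JJ}\text{ nonsingular}\big\}, \tag{2.2}$$

where the empty set contributes $0$.

Call $J$ *critical* if $\operatorname{rank}M_{JJ}=|J|-1$. There are then nonzero vectors $d,c\in R^n$, unique up to scalar factors, such that

$$d_{\bar J}=c_{\bar J}=0,\qquad (Md)_J=(cM)_J=0 .$$

The columns of $y$ span the hyperplane orthogonal to $c$. With $\gamma:=c-cM\neq0$ we have

$$cq=\gamma y'\qquad\text{whenever } q=w-Mx. \tag{2.3}$$

Call a critical set *interior* if $\gamma$ has entries of both signs. Otherwise, by (2.3), the hyperplane $cq=0$ supports the cone of solvable $q$. The condition that will decide our question is

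$$Fd=0\quad\text{or}\quad cG=0. \tag{2.4}$$

We begin with two lemmas. The averaging argument in the first is modeled on the one used for weighted least squares in [1].

**LEMMA 2.1** (Uniform bound for regularized inverses). *If* (2.4) *holds for every critical set, then for every index set $L$ and every $\varepsilon>0$*

$$\|F_{\cdot L}(M_{LL}+\varepsilon I)^{-1}G_L\|\le\rho(M;F,G).$$

*Proof.* For a square matrix $B$ and vectors $f,g$ we have $f(\operatorname{adj}B)g=-\det\left(\begin{smallmatrix}B&g\\ f&0\end{smallmatrix}\right)$. Expanding determinants in powers of $\varepsilon$ therefore gives

$$\det(M_{LL}+\varepsilon I)=\sum_{J\subset L}\varepsilon^{|L|-|J|}\det M_{JJ},$$

$$F_{\cdot L}\operatorname{adj}(M_{LL}+\varepsilon I)\,G_L=\sum_{J\subset L}\varepsilon^{|L|-|J|}F_{\cdot J}(\operatorname{adj}M_{JJ})G_J .$$

The empty set has determinant $1$ and contributes $0$ to the second sum.

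If $M_{JJ}$ has corank at least two, its adjugate vanishes. If $J$ is critical, the adjugate is a multiple of the outer product of $d_J$ and $c_J$, so its term vanishes by (2.4). The remaining minors are positive. The quotient of the second sum by the first is thus a convex combination of matrices appearing in (2.2). □

**LEMMA 2.2** (The jump at a critical set). *Let $J$ be critical and let $cg\ne0$. There is a $q^0$ such that $S(q^0)$ is a nondegenerate segment or a half-line parallel to $d$, and the following hold for small $t\neq0$.*

(i) *The problem $(M,q^0+tg)$ is solvable for at least one sign of $t$, and for both signs if $J$ is interior.*

(ii) *Each of its solutions is within $O(|t|)$ of an endpoint of $S(q^0)$, and opposite signs of $t$ give different endpoints.*

*Proof.* Put $\delta:=d+Md\ne0$. Choose $y^0>0$ so that the numbers $s_i:=-y_i^0/\delta_i$, defined for $\delta_i\ne0$, are distinct. Let $(x^0,w^0)$ be given by $y=y^0$, $y'=0$, and put $q^0:=w^0-Mx^0$.

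Solutions of $(M,q^0)$ near $x^0$ have $y>0$, hence $y'=0$, and so lie on the line $x^0+sd$. By convexity,

$$S(q^0)=\{x^0+sd\mid y^0+s\delta\ge0\}.$$

Each endpoint equals $x^0+s_id$ for exactly one index $i$.

(i) Suppose that $\gamma_i$ has the sign of $t\,cg$. By (2.3), $tg$ is a positive multiple of the column of $y_i'$ plus a combination of the columns of $y$ with coefficients $O(|t|)$. Since $y^0>0$, the problem $(M,q^0+tg)$ is feasible for small $|t|$, and hence solvable.

(ii) Let $x\in S(q^0+tg)$. By [15], $x$ is within $O(|t|)$ of some $x^0+sd\in S(q^0)$. By (2.3), $\gamma y'=t\,cg$. Hence there is an $i$ such that $y_i'>0$ and $\gamma_i$ has the sign of $t\,cg$. Then $y_i=0$, so $y^0_i+s\delta_i=O(|t|)$.

For small $|t|$ this forces $\delta_i\neq0$ and $s=s_i+O(|t|)$. Each $s_i$ is either an endpoint of the interval of admissible $s$ or at a positive distance from that interval. So $x^0+s_id$ is an endpoint of $S(q^0)$. That endpoint determines $i$, and therefore the sign of $t$. □

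**THEOREM 2.3** (Characterization of Lipschitz pairs). *Let $M$ be sufficient. Then $(F,G)$ is a Lipschitz pair if and only if* (2.4) *holds for every critical set. In that case the least constant in* (1.2) *is $\rho(M;F,G)$. If $M$ is positive semidefinite, $x^2$ may be taken to be the point of $S(q^2)$ nearest to $x^1$ in the $2$-norm.*

*Proof.* Suppose that $Fd\ne0$ and $cG\ne0$ for a critical set. Apply Lemma 2.2 to a vector $g=Gr$ with $cg\ne0$. Take $q^1=q^0$, take $q^2=q^0+tg$ solvable, and take $x^1$ in the relative interior of $S(q^0)$. By (ii), the left side of (1.2) stays bounded away from zero as $t\to0$, for every choice of $x^2$. Hence the condition is necessary. By (2.1), no constant smaller than $\rho:=\rho(M;F,G)$ is possible, even for a weak pair.

Conversely, assume (2.4) for all critical sets. Let $x^1\in S(q^1)$ and let $q^2=q^1+Gr$ be solvable. We use proximal regularization (cf. [5, §5.6]). For $\varepsilon>0$, $M+\varepsilon I$ is a $P$-matrix, so the problem

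$$(M+\varepsilon I,\ q^1-\varepsilon x^1+tGr),\qquad 0\le t\le1,$$

has a unique solution. At $t=0$ this solution is $x^1$. Call it $x^\varepsilon$ at $t=1$.

By [14, Lemma 3.1], $[0,1]$ splits into finitely many intervals on each of which the right-hand side stays in one complementary cone. On such an interval the derivative of $Fx$ is $-F_{\cdot L}(M_{LL}+\varepsilon I)^{-1}G_Lr$ for some $L$. Lemma 2.1 gives

$$\|F(x^1-x^\varepsilon)\|_\alpha\le\rho\|r\|_\beta. \tag{2.5}$$

It remains to show that $x^\varepsilon$ is bounded. Fix $\bar x\in S(q^2)$ and put $z:=x^\varepsilon-\bar x$ and $a:=\bar x-x^1$. The slack vectors of $x^\varepsilon$ and $\bar x$ differ by $Mz+\varepsilon(z+a)$. Complementarity therefore gives

$$z_i(Mz)_i\le-\varepsilon z_i(z_i+a_i)\le\varepsilon a_i^2/4\qquad\text{for all }i.$$

Substitution in (1.3) yields

$$z(z+a)\le\kappa\|a\|_2^2. \tag{2.6}$$

Thus $x^\varepsilon$ has an accumulation point $x^2$ as $\varepsilon\to0$. It solves $(M,q^2)$, and (2.5) gives (1.2) with $K=\rho$.

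If $\kappa=0$, then (2.6) gives $(x^2-\bar x)(x^2-x^1)\le0$ for every $\bar x\in S(q^2)$. This characterizes the nearest point. □

For weak pairs we use lexicographic perturbation, which was applied to parametric sufficient problems in [4]. Let $\mathcal W$ be the finite family of subspaces spanned by sets of columns of $(I,-M)$. For solvable $q$ and $\eta>0$ put

$$q(\eta):=q+(\eta,\eta^2,\dots,\eta^n).$$

This point is interior to the cone of solvable right-hand sides. The curve $q(\eta)$ meets any proper subspace for only finitely many $\eta$. So for small $\eta$ it lies in no proper member of $\mathcal W$. The solution of $(M,q(\eta))$ is then unique, has $y>0$ for some $J$, and is given by (2.1). Since (2.1) is polynomial in $\eta$, the same $J$ serves for all small $\eta$. Hence the solution converges as $\eta\to0$ to a point $\ell(q)\in S(q)$.

**THEOREM 2.4** (Characterization of weak Lipschitz pairs). *Let $M$ be sufficient. Then $(F,G)$ is a weak Lipschitz pair if and only if* (2.4) *holds for every interior critical set. In that case the least constant is again $\rho(M;F,G)$, and it is attained by $x^1=\ell(q^1)$, $x^2=\ell(q^2)$.*

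*Proof.* If (2.4) fails for an interior critical set, apply Lemma 2.2 as before, with the two right-hand sides $q^0\pm tg$. Their solutions approach different endpoints, which have different images under $F$. So the pair is not weakly Lipschitz. The lower bound $\rho$ was noted above.

Conversely, let $q^1$ and $q^2=q^1+g$ be solvable, with $g=Gr$. Take $\eta$ so small that $q^1(\eta)$ lies in none of the proper subspaces of the form $W+\operatorname{span}\{g\}$, $W\in\mathcal W$. Each point $q^t:=q^1(\eta)+tg$, $0\le t\le1$, is interior to the solvable cone, and

$$q^t\in W\in\mathcal W\quad\text{implies}\quad W+\operatorname{span}\{g\}=R^n. \tag{2.7}$$

We claim that $FS(q^t)$ is a single point. Suppose that $S(q^t)$ is not a single point, and take $x$ in its relative interior. Variables that vanish at $x$ vanish on all of $S(q^t)$. Hence the columns of the positive variables, at most $n$ in number, are linearly dependent.

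Their span $W$ contains $q^t$. By (2.7) there are exactly $n$ such columns, $W$ is a hyperplane, and $g\notin W$. Thus the support $J$ of $x$ is critical, $S(q^t)$ is parallel to $d$, and $cg\ne0$. Moreover $J$ is interior, because $cq^t=0$ at an interior point of the solvable cone. So $Fd=0$ by (2.4), which proves the claim.

The graph of the function $t\mapsto FS(q^t)$ is a finite union of polyhedra, so the function is continuous and piecewise affine. By (2.7), for all but finitely many $t$ the point $q^t$ lies in no proper member of $\mathcal W$. There (2.1) applies, and the derivative has norm at most $\rho\|r\|_\beta$. Integrate over $[0,1]$ and let $\eta\to0$. □

We come now to reciprocity. For a symmetric positive definite matrix, the derivatives $-M_{JJ}^{-1}$ in (2.1) are symmetric, which is the classical reciprocity of mechanics. The following law concerns jumps rather than derivatives, and needs no symmetry of $M$.

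**THEOREM 2.5** (Reciprocity). *Let $M$ be sufficient.*

(i) *For any index sets $H$ and $L$, $x_H$ is Lipschitz in $q_L$ if and only if $x_L$ is Lipschitz in $q_H$.*

(ii) *If $M$ is positive semidefinite, $(F,G)$ is a Lipschitz pair for $M$ if and only if $(G^T,F^T)$ is.*

(iii) *$(F,G)$ is a Lipschitz pair for $M$ if and only if $(G^T,F^T)$ is a Lipschitz pair for $M^T$. The least constants are equal if the second pair is measured in the dual norms.*

*Statements* (i) *and* (ii) *also hold for weak pairs.*

*Proof.* (i) By Theorems 2.3 and 2.4, it suffices to show that $c$ and $d$ have the same support for each critical $J$.

Suppose that $c_i\ne0=d_i$. Define $v\in R^J$ by $v_j:=-d_j$ for $j\ne i$, and choose $v_i$ so that $c_Jv=0$. Then $v$ is in the range of $M_{JJ}$, so $v=(Mu)_J$ for some $u$ with $u_{\bar J}=0$. For $z:=d+\tau u$ we obtain

$$z_j(Mz)_j=-\tau d_j^2+O(\tau^2)\qquad\text{for all } j.$$

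This contradicts (1.3) for small $\tau>0$. The same argument for $M^T$ excludes $d_i\ne0=c_i$.

(ii) Since $dMd=0$, we have $(M+M^T)d=0$. Hence we may take $c=d$, and (2.4) is symmetric in $F$ and $G^T$.

(iii) Transposing $M$ preserves the critical sets and interchanges $c$ and $d$. Also $(F_{\cdot J}M_{JJ}^{-1}G_J)^T$ is the matrix in (2.2) for the transposed problem. □

*Example* 2.6. Nonnegative principal minors are not enough for reciprocity. Let

$$M=\begin{pmatrix}0&0\\1&1\end{pmatrix}.$$

The set of values taken by $x_1$ is $\{0\}$ if $q_1>0$ and $[0,\infty)$ if $q_1=0$. So $x_1$ is Lipschitz in $q_2$. However, $(1,0)$ solves the problem for $q=(0,-1)$, while the only solution for $q=(\varepsilon,-1)$, $\varepsilon>0$, is $(0,1)$. So $x_2$ is not Lipschitz in $q_1$.

*Remark* 2.7. In [14, Example 3.4] we have $M=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The critical sets are $\{1\}$, which is interior, and $\{2\}$, which is not. Hence $x_1$ is Lipschitz in $q_2$, and $x_2$ is Lipschitz in $q_1$. The component $x_2$ is only weakly Lipschitz in $q_2$, and $x_1$ is not even weakly Lipschitz in $q_1$.

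## 3. Quadratic programs and skew-symmetric problems

Theorem 2.3 may involve exponentially many critical sets. In this section we remove the enumeration for two classes of positive semidefinite matrices, and then show that it cannot be removed in general unless P = NP. We take $c=d$ throughout, and call $d$ a *critical vector*. The polynomial tests below concern Lipschitz pairs only. We make no such claim for weak pairs or for the computation of $\rho$.

A nonzero vector $u$ of a subspace is *elementary* [17] if every vector of the subspace with support contained in that of $u$ is a multiple of $u$. Take a reduced basis of the subspace, that is, a basis in which each vector has a nonzero *pivot* coordinate where all the others vanish. These basis vectors are elementary. Join two of them if their supports meet, and call the spans of the connected classes the *components* of the subspace. Different components have disjoint supports, so each elementary vector lies in one component.

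The next lemma is a form of the standard path argument for connected matroids.

**LEMMA 3.1** (Two functionals on a component). *If neither of the linear functionals $\varphi,\psi$ vanishes identically on a given component, then $\varphi(u)\psi(u)\ne0$ for some elementary vector $u$ in it.*

*Proof.* Take a shortest path $u^0,\dots,u^h$ of basis vectors of the component with $\varphi(u^0)\ne0$ and $\psi(u^h)\neq0$. By minimality, $\varphi(u^j)=0$ for $j>0$, $\psi(u^j)=0$ for $j<h$, and nonconsecutive vectors have disjoint supports.

For $j=1,\dots,h$ choose a coordinate $i_j$ in the supports of both $u^{j-1}$ and $u^j$. No other vector of the path involves $i_j$. Hence, up to a factor, there is exactly one nonzero combination $u=\sum_j\lambda_ju^j$ vanishing at $i_1,\dots,i_h$, and all its $\lambda_j$ are nonzero.

This $u$ is determined within the subspace, up to a factor, by its zeros at the $i_j$ and at the pivots of the other basis vectors. So it is elementary. Finally $\varphi(u)=\lambda_0\varphi(u^0)\ne0$ and $\psi(u)=\lambda_h\psi(u^h)\ne0$. □

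Consider now

$$M=\begin{pmatrix}Q&A^T\\-A&0\end{pmatrix},\qquad x=\begin{pmatrix}\xi\\ \pi\end{pmatrix},\qquad q=\begin{pmatrix}-p\\ b\end{pmatrix}. \tag{3.1}$$

Here $Q$ is *positive semidefinite-plus*: it is positive semidefinite, and $\xi Q\xi=0$ implies $Q\xi=0$. This covers every symmetric positive semidefinite $Q$, in which case (1.1) expresses the optimality conditions of

$$\max_\xi\ p\xi-\tfrac12\xi Q\xi\qquad\text{s.t. } A\xi\le b,\quad \xi\ge0 .$$

Put $U:=\{(\xi,0)\mid Q\xi=0\}$ and let $V$ be the space of all $(0,\pi)$. Elementary vectors and components of $U$ and $V$ are understood after identifying $d$ with $(d,Md)\in R^{2n}$.

**THEOREM 3.2** (Lipschitz pairs of quadratic programs). *Let $M$ be as in* (3.1), *with $Q$ positive semidefinite-plus. Then $(F,G)$ is a Lipschitz pair if and only if, for every component $Z$ of $U$ and of $V$, either $FZ=\{0\}$ or $G^TZ=\{0\}$. For rational data this can be tested in polynomial time.*

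*Proof.* We show that the critical vectors are exactly the elementary vectors of $U$ and of $V$.

Let $d=(\xi,\pi)$ satisfy $d_{\bar J}=0$ and $(Md)_J=0$. Then $\xi Q\xi=dMd=0$, so $Q\xi=0$ and $Md=(A^T\pi,-A\xi)$. Hence the space of such $d$ is $U_J\oplus V_J$, where $U_J$ and $V_J$ are its intersections with $U$ and $V$. If $J$ is critical, one summand is zero. The other is a line defined by the vanishing of certain entries of $(d,Md)$, so it is spanned by an elementary vector.

Conversely, let $d=(\xi,0)$ be elementary in $U$, and let $J_1$ be the support of $\xi$. Among the vectors of $U$ supported in $J_1$, the rows of $A$ that annihilate $\xi$ cut out the line through $d$. Choose a minimal set $J_2$ of these rows that still does so, and put $J:=J_1\cup J_2$. Then $U_J$ is the line through $d$. By minimality the rows of $A_{J_2J_1}$ are linearly independent, so $V_J=\{0\}$. Thus $d$ is critical. For an elementary vector of $V$, interchange the roles of rows and columns.

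The criterion now follows from Theorem 2.3, by applying Lemma 3.1 to a row of $F$ and a column of $G$. The components are found by Gaussian elimination and a graph search. □

If $F$ observes only $\xi$ and $G$ perturbs only $b$, then $FV=\{0\}$ and $G^TU=\{0\}$. After splitting free variables and equalities, this recovers the continuity assertion of [14, Thm. 2.4] and its extension to convex quadratic programs [12], [16]. For linear programs that do not decompose, this pair and its dual are the only possibilities.

**COROLLARY 3.3** (All Lipschitz pairs of a linear program). *Let $Q=0$ in* (3.1), *and let the bipartite graph of nonzero entries of $A$ be connected. Let $F\ne0$ and $G\ne0$. Then $(F,G)$ is a Lipschitz pair if and only if either $F$ observes only $\xi$ and $G$ perturbs only $b$, or $F$ observes only $\pi$ and $G$ perturbs only $p$.*

*Proof.* The unit vectors give reduced bases of $U$ and $V$. By connectedness each space is a single component, and $U\oplus V=R^n$. Apply Theorem 3.2. □

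Thus the failure in [14, Remark 2.7] is universal. For such an $A$, no nonzero linear function of the primal solution forms a Lipschitz pair with any nonzero direction of change of the objective.

We turn to arbitrary skew-symmetric matrices. The *graph* of $M$ joins $i$ and $j$ when $M_{ij}\ne0$.

**COROLLARY 3.4** (The Mangasarian–Shiau property characterizes linear programs). *Let $M$ be skew-symmetric with a connected graph, and let $H$ be a nonempty proper index set. Then $x_H$ is Lipschitz in $q_{\bar H}$ if and only if $M_{HH}=0$ and $M_{\bar H\bar H}=0$.*

*Proof.* The "if" part follows from Theorem 3.2. Conversely, let $i,h,j$ be a path in the graph. The set $\{i,h,j\}$ is critical, with

$$(d_i,d_h,d_j)=(M_{hj},M_{ji},M_{ih}).$$

Since $d_id_j\ne0$, Theorem 2.3 puts $i$ and $j$ on the same side of the partition $H,\bar H$. So if one edge has both ends on one side, every edge meeting it has both ends on that side. By connectedness all indices would then lie on one side. Hence every edge crosses the partition. □

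**THEOREM 3.5** (Recognition for skew-symmetric matrices). *For rational $M,F,G$ with $M$ skew-symmetric, it can be decided in polynomial time whether $(F,G)$ is a Lipschitz pair.*

*Proof.* By (2.4) it suffices to treat one row $f$ of $F$ and one column $g$ of $G$. Put

$$M^f:=\begin{pmatrix}M&f\\-f&0\end{pmatrix},$$

and let $M^f[J]$ be its principal submatrix on $J\cup\{n+1\}$. Then

$$\det M^f[J]=f_J(\operatorname{adj}M_{JJ})f_J.$$

This vanishes if $M_{JJ}$ is nonsingular, by skew-symmetry, and also if $M_{JJ}$ has corank at least two. If $J$ is critical, it is a nonzero multiple of $(fd)^2$. Therefore (2.4) fails for some critical set if and only if $M^f[J]$ and $M^g[J]$ are both nonsingular for some $J$.

Let $T:=\operatorname{diag}(t_1,\dots,t_n,0)$, with indeterminates $t_i$. Expansion of the Pfaffian gives

$$\operatorname{Pf}\begin{pmatrix}M^f&T\\-T&M^g\end{pmatrix}=\sum_J\pm\operatorname{Pf}M^f[J]\ \operatorname{Pf}M^g[J]\prod_{i\notin J}t_i. \tag{3.2}$$

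The monomials are distinct, so $(f,g)$ is a Lipschitz pair exactly when the matrix in (3.2) is singular. That matrix is the sum of a rational skew-symmetric matrix and a skew-symmetric matrix whose nonzero entries above the diagonal are distinct indeterminates. The rank of such a sum can be computed in polynomial time [8], [9]. □

*Remark* 3.6. Suppose that $M$ is skew-symmetric and that its nonzero entries above the diagonal are algebraically independent. Then, for $i\ne j$, $x_i$ is Lipschitz in $q_j$ if and only if no simple path of even length joins $i$ and $j$.

Indeed, by the preceding proof, failure means that for some $J$ containing $i$ and $j$, both $J\setminus\{i\}$ and $J\setminus\{j\}$ have perfect matchings. The symmetric difference of two such matchings contains an even path from $i$ to $j$. Conversely, the vertex set of an even path is such a $J$.

Our last result shows that the positive semidefinite case is hard even for one component of $x$ and one component of $q$.

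**THEOREM 3.7** (Recognition for positive semidefinite matrices). *Given an integer positive semidefinite matrix $M$, it is co-NP-complete to decide whether $x_1$ is Lipschitz in $q_1$. The same holds for the weak property.*

*Proof.* By Theorems 2.3 and 2.4, a suitable critical set certifies failure, so both problems are in co-NP.

Given positive integers $a_1,\dots,a_m,b$, it is NP-complete to decide whether $au=b$ has a solution $u\in\{0,1\}^m$ [7]. Write vectors of $R^{2m+1}$ as $d=(d_1,u,v)$, let $e$ be the vector of ones, and define

$$Cd:=(u+v-d_1e,\ \ au-bd_1),\qquad Nd:=(0,v,-u),\qquad M:=C^TC+N .$$

Since $N$ is skew-symmetric, $M$ is positive semidefinite.

Let $d\ne0$ satisfy $d_{\bar J}=0$ and $(Md)_J=0$ for some $J$. Then $dMd=0$, so $Cd=0$ and $Md=Nd$. The equations $d_i(Md)_i=0$ give $u_jv_j=0$ for all $j$. Together with $u+v=d_1e$, this shows that $d_1\ne0$ and that $u/d_1$ is a $0$–$1$ solution of the given equation. Hence if there is no such solution, there is no critical set, and every pair is Lipschitz.

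Conversely, let $u$ be a $0$–$1$ solution, put $d:=(1,u,e-u)$, and let $J$ be the support of $d$. Then $(Md)_J=0$. Every nonzero null vector of $M_{JJ}$ has a nonzero first entry, so the null space is a line and $J$ is critical. Also

$$\gamma=d-dM=(1,\ e,\ e-2u)$$

has entries of both signs, because $u\ne0$. So $J$ is interior. Since $d_1\ne0$, the component $x_1$ is not even weakly Lipschitz in $q_1$. □

## REFERENCES

[1] A. BEN-TAL AND M. TEBOULLE, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl., 139 (1990), pp. 165–170.

[2] M. K. CAMLIBEL, J.-S. PANG AND J. SHEN, *Lyapunov stability of complementarity and extended systems*, SIAM J. Optim., 17 (2006), pp. 1056–1101.

[3] X. CHEN AND S. XIANG, *Perturbation bounds of P-matrix linear complementarity problems*, SIAM J. Optim., 18 (2007), pp. 1250–1265.

[4] S. COLUMBANO, K. FUKUDA AND C. JONES, *An output-sensitive algorithm for multi-parametric LCPs with sufficient matrices*, arXiv:0807.2318, 2008.

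[5] R. W. COTTLE, J.-S. PANG AND R. E. STONE, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[6] R. W. COTTLE, J.-S. PANG AND V. VENKATESWARAN, *Sufficient matrices and the linear complementarity problem*, Linear Algebra Appl., 114/115 (1989), pp. 231–249.

[7] M. R. GAREY AND D. S. JOHNSON, *Computers and Intractability*, W. H. Freeman, San Francisco, 1979.

[8] J. GEELEN AND S. IWATA, *Matroid matching via mixed skew-symmetric matrices*, Combinatorica, 25 (2005), pp. 187–215.

[9] J. F. GEELEN, S. IWATA AND K. MUROTA, *The linear delta-matroid parity problem*, J. Combin. Theory Ser. B, 88 (2003), pp. 377–398.

[10] M. S. GOWDA, *On the continuity of the solution map in linear complementarity problems*, SIAM J. Optim., 2 (1992), pp. 619–634.

[11] S. HAN AND J.-S. PANG, *Continuous selections of solutions to parametric variational inequalities*, Optimization Online, September 2023.

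[12] D. KLATTE AND G. THIERE, *Error bounds for solutions of linear equations and inequalities*, Z. Oper. Res., 41 (1995), pp. 191–214.

[13] W. LI, *The sharp Lipschitz constants for feasible and optimal solutions of a perturbed linear program*, Linear Algebra Appl., 187 (1993), pp. 15–40.

[14] O. L. MANGASARIAN AND T.-H. SHIAU, *Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems*, SIAM J. Control Optim., 25 (1987), pp. 583–595.

[15] S. M. ROBINSON, *Some continuity properties of polyhedral multifunctions*, Math. Programming Stud., 14 (1981), pp. 206–214.

[16] ———, *Solution continuity in monotone affine variational inequalities*, SIAM J. Optim., 18 (2007), pp. 1046–1060.

[17] R. T. ROCKAFELLAR, *The elementary vectors of a subspace of $R^N$*, in Combinatorial Mathematics and Its Applications, R. C. Bose and T. A. Dowling, eds., University of North Carolina Press, Chapel Hill, 1969, pp. 104–127.

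[18] H. VÄLIAHO, *$P_*$-matrices are just sufficient*, Linear Algebra Appl., 239 (1996), pp. 103–108.
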